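# Oracle-free graphon estimation using noisy covariates

Claude

*Autonomous unpublished manuscript*

## Summary

The bias and variance of the local linear graphon estimator are known when an oracle supplies the ordering of the latent node positions. We study what can be achieved from the data alone. One network on $n$ nodes is observed, together with covariates equal to the latent positions plus independent errors. The error density is known, and its characteristic function decays polynomially with order $\beta>1/2$. For graphons in a known Hölder ball of smoothness $\alpha>0$, and edge density $\rho_n\ge 1/n$, we construct an estimator with mean integrated squared error $O\{n^{-2\alpha/(2\beta+1)}+\log n/(n\rho_n)\}$. No monotonicity or separation condition is imposed, and the loss allows no relabelling. Under positivity and tail conditions on the error density, we also prove lower bounds. Together with a second estimator for very sparse networks, these results determine the minimax rate at every such edge density if $\alpha<\beta+1/2$, and in dense networks if $\alpha<2\beta+1$. For $\alpha=2$, Laplace errors and dense networks, the rate is $n^{-4/5}$, whereas the classical errors-in-variables rate is $n^{-4/9}$. The main estimator requires a combinatorial search.

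*Some key words*: Deconvolution; Errors in variables; Exchangeable network; Graphon estimation; Minimax rate.

## 1. Introduction

Estimating a graphon $f$ amounts to regressing the edges of a network on node positions $\xi_1,\ldots,\xi_n$ that nobody observes. Chandna et al. (2021) proposed treating node covariates as noisy measurements of these positions, $x_i=\xi_i+\epsilon_i$, and fitting a local linear model. Their Theorem 1 gives the bias and variance of such a fit for a twice continuously differentiable graphon. Their Proposition 1 deduces a mean integrated squared error bound of order
$$
(n^2\rho_n)^{-2/3}+n^{-1}, \tag{1}
$$
where $\rho_n$ is the edge density. Both results concern an oracle estimator, which is told the ranks of the $\xi_i$ and uses them in place of the covariates. They leave open how accurately $f$ can be estimated from the observed data.

Existing theory avoids this question in one of three ways. The first is to estimate only the matrix of edge probabilities, or the graphon up to relabelling (Olhede & Wolfe, 2014; Gao et al., 2015; Klopp et al., 2017), possibly with help from node features (Su et al., 2020). The second is to impose a shape constraint under which the network reveals the ordering, such as monotone degrees (Chan & Airoldi, 2014; Sogan & Rebafka, 2026) or decay away from the diagonal (Janssen et al., 2026). The third is to assume that the regressors are observed exactly (Graham et al., 2021). Without these devices, the natural benchmark is errors-in-variables regression. For smoothness $\alpha$ and errors that are ordinary smooth of order $\beta$, its optimal squared-error rate is $n^{-2\alpha/(2\alpha+2\beta+1)}$ (Fan & Truong, 1993).

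We remove the oracle, allow every smoothness $\alpha>0$, and show that dense networks permit a polynomially faster rate than this benchmark. As in classical deconvolution, the error density is taken to be known. The gain arises because edge probabilities can be estimated from the network before the covariates are used, an observation that Zeleneev (2026) exploits for a different identification problem. We can therefore deconvolve every level set of a column of the probability matrix, and not merely its mean. A stability inequality, which is our main technical result, shows that these level sets determine the column accurately even when the first-stage errors are controlled only in mean square.

We also prove lower bounds, under further regularity conditions on the error density. In the case $\alpha=2$ studied by Chandna et al. (2021), the minimax risk in dense networks is of exact order $n^{-4/(2\beta+1)}+n^{-1}\log n$ for every $\beta>1/2$. Relative to (1), doing without the oracle thus costs exactly a factor $\log n$ if $\beta\le3/2$, and a power of $n$ otherwise. The paper is theoretical, and all proofs are in the Supplementary Material that follows the main text.

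## 2. Preliminaries

Write $[n]=\{1,\ldots,n\}$, let $\|\cdot\|$ denote the $L^2$ norm, and let $w^{\rm ft}(t)=\int e^{\mathrm{i}tu}w(u)\,du$.

**Definition 1.** *Let $\xi_1,\ldots,\xi_n$ be independent $\mathrm{Un}[0,1]$ variables. Given these, the entries $A_{ij}=A_{ji}$ $(i<j)$ are independent $\mathrm{Ber}\{\rho_nf(\xi_i,\xi_j)\}$ variables, and $A_{ii}=0$. We observe $A$ and $x_i=\xi_i+\epsilon_i$ $(i\in[n])$. The $\epsilon_i$ are independent of one another and of $(\xi,A)$, and have a known density $q$ that does not depend on $n$.*

Fix $\alpha>0$ and $L>1$, and put $r=\lceil\alpha\rceil-1$. Let $\Sigma$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\ldots,r$ are bounded by $L$, and whose $r$th derivative is $(\alpha-r)$-Hölder with constant $L$. Let $\mathcal F$ be the set of symmetric nonnegative functions on $[0,1]^2$ that integrate to one and whose partial derivatives satisfy the same conditions. Every section $f(\cdot,v)$ of $f\in\mathcal F$ belongs to $\Sigma$.

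Throughout, $1/n\le\rho_n\le1/L$. The network is called dense if $\rho_n$ is bounded away from zero. We study
$$
\mathrm{MISE}(\hat f)=E\|\hat f-f\|^2,\qquad \mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm{MISE}(\hat f),
$$
where the infimum is over all functions of $(A,x)$, which may depend on $\rho_n$. As in the oracle analysis, the target is $f$ itself. Our upper bounds therefore also hold for losses that minimize over relabellings, while our lower bounds concern only the loss above.

Let $\beta>1/2$ and write $b=2\beta+1$. The upper bounds use only the first of the following assumptions, and the lower bounds only the second.

*Assumption* 1. There is a $c>0$ such that $|q^{\rm ft}(t)|\ge c(1+|t|)^{-\beta}$ for all $t$.

*Assumption* 2. There is a $C$ such that $|q^{\rm ft}(t)|\le C(1+|t|)^{-\beta}$ for all $t$. The density $q$ is bounded away from zero on bounded sets, and has $m=\lceil\beta\rceil$ continuous derivatives on $\{|x|\ge1\}$. Moreover, $\int_{\mathbb R\setminus[-1,2]}\bar q^{\,2}/\underline q<\infty$, where
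$$
\underline q(x)=\inf_{u\in[0,1]}q(x-u),\qquad \bar q(x)=\max_{0\le j\le m}\sup_{u\in[0,1]}|q^{(j)}(x-u)|.
$$

Both assumptions hold for the symmetrized gamma densities, for which $q^{\rm ft}(t)=(1+\sigma^2t^2)^{-\beta/2}$. The Laplace density is the case $\beta=2$. A normal density satisfies Assumption 2 for every $\beta$.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\alpha$, $L$, $\beta$, $q$ and fixed auxiliary functions.

## 3. Methodology

### 3.1. *Deconvolution of level sets*

A pilot is a symmetric matrix $Y$ with entries in $[0,L]$ that is computed from $A$ alone. Its error is
$$
e_n=E\Big[n^{-2}\sum_{i,j}\{Y_{ij}-f(\xi_i,\xi_j)\}^2\Big].
$$

Our default choice uses the restricted least-squares estimator of Klopp et al. (2017). Let $\hat\Theta^\vartheta$ be the least-squares fit to $A$ among block models with $\lceil n^{1/2}\rceil$ classes, zero diagonal, and entries bounded in absolute value by $\vartheta$. Let $\hat\rho_n$ be the observed edge density, and let $\hat\vartheta$ be the smallest element of $\mathcal D=\{1,1/2,1/4,\ldots\}$ that is at least $\min(1,2L\hat\rho_n)$. The least-squares pilot is $\hat\Theta^{\hat\vartheta}/\hat\rho_n$ with its entries truncated to $[0,L]$. It is set to zero if $\hat\rho_n=0$.

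For a smooth compactly supported function $\phi$, define
$$
\phi^\sharp(x)=\frac1{2\pi}\int e^{-\mathrm itx}\,\frac{\phi^{\rm ft}(t)}{q^{\rm ft}(-t)}\,dt,
$$
as in Stefanski & Carroll (1990). The density of $x_i$ is at most one, so Assumption 1 gives
$$
E\{\phi^\sharp(x_i)\mid\xi,A\}=\phi(\xi_i),\qquad E\{\phi^\sharp(x_i)^2\}\le C\int|\phi^{\rm ft}(t)|^2(1+|t|)^{2\beta}\,dt. \tag{2}
$$
The pilot does not involve the covariate errors. Hence $\sum_i\phi^\sharp(x_i)1(Y_{ij}>t)$ is conditionally unbiased for $\sum_i\phi(\xi_i)1(Y_{ij}>t)$, for every column $j$ and level $t$. These sums describe where the nodes in each level set lie.

### 3.2. *Penalized least-squares estimator*

Fix a smooth function $\chi$ with $1_{[-1/2,1/2]}\le\chi\le1_{[-1,1]}$. For $v\in[0,1]$ and $\ell\in\mathcal D$, let $\Phi(v,\ell)$ consist of the $r+1$ functions
$$
u\mapsto \ell^{-1}\{(u-v)/\ell\}^{l}\,\chi\{(u-v)/\ell\}\qquad(l=0,\ldots,r).
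$$

A permutation $\tau$ of $[n]$ assigns node $i$ to the interval $I_i^\tau=(\{\tau(i)-1\}/n,\tau(i)/n]$. Let $Y^\tau$ be the function equal to $Y_{ij}$ on $I^\tau_i\times I^\tau_j$. We measure the disagreement between $\tau$ and the covariates by
$$
D_j(\tau;v,\ell)=\max_{\phi\in\Phi(v,\ell)}\sup_t\Big|\sum_{i=1}^n\Big\{\int_{I_i^\tau}\phi(u)\,du-\frac{\phi^\sharp(x_i)}n\Big\}1(Y_{ij}>t)\Big|,
$$
$$
\mathrm{pen}(\tau)=\frac1n\sum_{j=1}^n\ \sum_{\ell\in\mathcal D,\ \ell\ge n^{-1/b}}\ell^{2\alpha}\int_0^1D_j(\tau;v,\ell)^2\,dv.
$$
The estimator is
$$
(\hat\tau,\hat f)\in\mathop{\arg\min}_{\tau,\ F\in\mathcal F}\big\{\|Y^\tau-F\|^2+\mathrm{pen}(\tau)\big\}. \tag{3}
$$
The set $\mathcal F$ is compact and convex in $L^2$, so each $\tau$ has a unique best $F$. Ties between permutations are broken by a fixed rule.

Fitting a valid model to deconvolved moments is in the spirit of Wu & Yang (2020). The estimator uses $\alpha$, $L$ and the error distribution, but not $\rho_n$. Both (3) and the least-squares pilot involve combinatorial searches, and we make no claim of computational efficiency.

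## 4. Rates of convergence

### 4.1. *Oracle-free graphon estimator*

**Theorem 1.** *Under Assumption 1, for every $f\in\mathcal F$ and every pilot,*
$$
\mathrm{MISE}(\hat f)+E\|Y^{\hat\tau}-f\|^2\le C\Big(e_n+n^{-2\alpha/(2\beta+1)}+\frac{\log n}n\Big).
$$
*With the least-squares pilot, the left-hand side is at most*
$$
C\Big(n^{-2\alpha/(2\beta+1)}+\frac{\log n}{n\rho_n}\Big). \tag{4}
$$

The second term in (4) is the cost of estimating the edge probabilities, and the first is the cost of placing them on the unit square. The bound covers the whole square, including its boundary. It also covers graphons for which distant positions have identical sections, so that the network cannot distinguish them.

*Remark* 1. The ordering $\hat\tau$ can replace the oracle ordering in a local linear fit. Let $\alpha=2$, divide the ranks into consecutive blocks of at most $h$ nodes, and let $\Pi_h$ be the $L^2$ projection onto functions that are linear on each pair of blocks. Then $\|\Pi_hY^{\hat\tau}-f\|\le\|Y^{\hat\tau}-f\|+C(h/n)^2$. The local linear fit to the reordered least-squares pilot therefore satisfies (4) whenever $h\le n^{3/4}$.

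Theorem 1 rests on a deterministic inequality. For functions $y$ and $\tilde y$ on $[0,1]$, put
$$
Z(v,\ell)=\max_{\phi\in\Phi(v,\ell)}\sup_t\Big|\int_0^1\phi(u)\big[1\{y(u)>t\}-1\{\tilde y(u)>t\}\big]\,du\Big|.
$$

**Proposition 1.** *For all $g,\tilde g\in\Sigma$, all $y,\tilde y\in L^2[0,1]$ and all $\ell_0\in(0,1]$,*
$$
\|g-\tilde g\|^2\le C\Big\{\|y-g\|^2+\|\tilde y-\tilde g\|^2+\ell_0^{2\alpha}+\sum_{\ell\in\mathcal D,\ \ell\ge\ell_0}\ell^{2\alpha}\int_0^1Z(v,\ell)^2\,dv\Big\}.
$$

Deconvolution at scale $\ell$ has variance of order $(n\ell^b)^{-1}$. A linear estimator incurs this variance in full, whereas Proposition 1 multiplies it by $\ell^{2\alpha}$. We can thus work down to the scale $n^{-1/b}$, at which the variance is of order one. The perturbations $y-g$ and $\tilde y-\tilde g$ are not amplified, which is why the pilot error enters Theorem 1 only additively.

### 4.2. *Optimality*

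**Theorem 2.** *Under Assumption 2, for all sufficiently large $n$ we have $\mathcal R_n\ge c\psi_n$, where*
$$
\psi_n=n^{-2\alpha/(2\beta+1)}+\min\Big\{\frac{\log n}{n\rho_n},\ (n^2\rho_n)^{-\alpha/(\alpha+2\beta+1)}\Big\}.
$$
*If in addition $q^{1/2}$ has a square-integrable weak derivative, then $\mathcal R_n\ge c/n$.*

The proof shows that the first term of $\psi_n$ remains a lower bound even if all edge probabilities are revealed. For $\alpha=2$, the rate $\psi_n$ exceeds (1) by a factor of order at least $\log n$ at every edge density. Under Assumption 2, therefore, no estimator based on the data attains the oracle bound uniformly over $\mathcal F$.

*Remark* 2. For normal errors, Theorem 2 applies with every $\beta$, so $\mathcal R_n$ decays more slowly than any power of $n$. Some restriction such as Assumption 1 is thus necessary for a uniform polynomial rate.

In very sparse networks the pilot is inaccurate, and it is better to deconvolve $A$ directly, following Fan & Truong (1993). Let $\mathcal K$ be smooth and compactly supported in $(0,1)$, with integral one and vanishing moments of orders $1,\ldots,r$. Put $\mathcal K_u(z)=\ell^{-1}\mathcal K\{\pm(z-u)/\ell\}$, with the plus sign if $u\le1/2$ and the minus sign otherwise. Define
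$$
\check f(u,v)=\frac{\sum_{i\ne j}A_{ij}\mathcal K_u^\sharp(x_i)\mathcal K_v^\sharp(x_j)}{n(n-1)\rho_n},\qquad \ell=\tfrac12\max\big\{n^{-1/(2\alpha+b)},(n^2\rho_n)^{-1/(2\alpha+2b)}\big\}.
$$

**Proposition 2.** *Under Assumption 1, for every $f\in\mathcal F$,*
$$
\mathrm{MISE}(\check f)\le C\big\{n^{-2\alpha/(2\alpha+b)}+(n^2\rho_n)^{-\alpha/(\alpha+b)}\big\}.
$$

**Corollary 1.** *Under Assumptions 1 and 2, $\mathcal R_n\asymp\psi_n$ as $n\to\infty$ whenever*
$$
n\rho_n\ge n^{\alpha/b}(\log n)^{1+\alpha/b}\quad\text{or}\quad n\rho_n\le n^{b/(2\alpha+b)}. \tag{5}
$$
*In particular, this holds for all $\rho_n\in[1/n,1/L]$ if $\alpha<\beta+1/2$, and for dense networks if $\alpha<2\beta+1$.*

Table 1 shows the three resulting regimes in one example.

Table 1. *Minimax rates for $\alpha=2$ and Laplace errors*

| Expected degree $n\rho_n$ | Order of $\mathcal R_n$ | Attained by |
|---|---|---|
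| From $1$ to $n^{2/5}(\log n)^{7/5}$ | $(n^2\rho_n)^{-2/7}$ | $\check f$ |
| From $n^{2/5}(\log n)^{7/5}$ to $n^{4/5}\log n$ | $\log n/(n\rho_n)$ | $\hat f$ |
| From $n^{4/5}\log n$ to $n/L$ | $n^{-4/5}$ | $\hat f$ |

When $\alpha\ge\beta+1/2$ there are edge densities outside (5), and for these we do not determine the exact rate. For dense networks with $\alpha\ge2\beta+1$, our bounds differ by at most a factor $\log n$ if the last condition of Theorem 2 holds, as it does for Laplace errors.

## Supplementary material

### S1. *Comparison with polynomials*

Write $F[u,w]=\int_0^1F'\{w+z(u-w)\}\,dz$ for the divided difference. The following elementary facts are of the kind used in sublevel set estimates (e.g., Carbery et al., 1999).

**Lemma S1.** *Let $J$ be a compact interval. The constants below depend only on $r$.*

(a) *If $F\in C^p(J)$ and $0<\max_J|F^{(p)}|\le2\min_J|F^{(p)}|$, then $F=\theta Q$ on $J$, where $Q$ is a polynomial of degree at most $p$ and $\theta$ is a function with values in $[1,2]$. If $p\ge1$, then $F'$ and each $F[\cdot,w]$ $(w\in J)$ satisfy the same hypothesis with $p-1$ in place of $p$.*

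(b) *If $Q_1$ and $Q_2$ are nonzero polynomials of degree at most $r$, then $J$ has a subinterval of length $c|J|$ on which $|Q_i|\ge c\sup_J|Q_i|$ for $i=1,2$.*

(c) *If $r\ge1$ and $Q$ is a nonzero polynomial of degree at most $r$, then $|J|^{-1}\int_J|Q|^{-1/(2r)}\le C(\sup_J|Q|)^{-1/(2r)}$.*

*Proof.* (a) The last assertion holds because $F^{(p)}$ has constant sign and the $(p-1)$th derivative of $F[\cdot,w]$ is $\int_0^1z^{p-1}F^{(p)}\{w+z(u-w)\}\,dz$.

For the first assertion, use induction on $p$. If $p=0$, take $Q=\pm\min|F|$. Otherwise let $w$ minimize $|F|$, and write
$$
F(u)=F(w)+(u-w)F[u,w].
$$
The two summands never have opposite signs: either $F(w)=0$, or $F$ has constant sign and $|F(u)|\ge|F(w)|$. By induction $F[\cdot,w]=\theta_1Q_1$, and $Q(u)=F(w)+(u-w)Q_1(u)$ has the required property.

(b) Divide $J$ into $2r+1$ equal parts. The interior of one part contains no real part of a root of $Q_1Q_2$. For $u$ in its middle third, any $u'\in J$ and any root $z$, we have $|u'-z|\le(6r+4)|u-z|$. Multiply over the roots of each polynomial.

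(c) For every complex $z$, $|J|^{-1}\int_J|u-z|^{-1/2}\,du\le C(\sup_{u\in J}|u-z|)^{-1/2}$. Factor $Q$ and apply Hölder's inequality. ∎

### S2. *Proof of Proposition 1*

Put $\Delta=g-\tilde g$, $e=|y-g|+|\tilde y-\tilde g|$ and $J(d)=[v-d,v+d]\cap[0,1]$. For $d\le1$, the length of $J(d)$ lies between $d$ and $2d$. Define
$$
\mathcal Mw(v)=\sup_{d>0}\Big(\frac1{2d}\int_{J(d)}|w|^{3/2}\Big)^{2/3}.
$$
The Hardy–Littlewood maximal theorem in $L^{4/3}$ gives $\|\mathcal Mw\|\le C_0\|w\|$ for an absolute constant $C_0$.

We shall find a constant $\eta\in(0,1)$ with the following property. If $\delta=|\Delta(v)|$ satisfies
$$
\mathcal M\Delta(v)\le2C_0\delta,\qquad \mathcal Me(v)\le\eta\delta,\qquad \ell_0^\alpha\le\eta\delta, \tag{S1}
$$
then
$$
\delta\le C\ell^\alpha Z(v,\ell)\quad\text{for some }\ell\in\mathcal D\text{ with }\ell\ge\ell_0. \tag{S2}
$$
This suffices, since it implies that for every $v$,
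$$
|\Delta(v)|\le\frac{\mathcal M\Delta(v)}{2C_0}+\frac{\mathcal Me(v)+\ell_0^\alpha}\eta+C\Big\{\sum_{\ell\in\mathcal D,\ \ell\ge\ell_0}\ell^{2\alpha}Z(v,\ell)^2\Big\}^{1/2}.
$$
On taking norms, the first term contributes at most $\|\Delta\|/2$ and can be moved to the left.

Fix $v$ satisfying (S1). We choose a small $c_1<1/2$, then a large $K\ge1$, and finally a small $\eta$. Until these choices are complete, $c$ and $C$ do not depend on $K$ or $\eta$.

Let $s$ be the largest element of $\mathcal D$ with $Ls^\alpha\le c_1\delta$. Since $\delta\le2L$, we have $s<1$, and hence $L(2s)^\alpha>c_1\delta$. In particular, $s\ge\ell_0$ if $\eta$ is small. The Taylor polynomial $T$ of $\Delta$ at $v$, of degree at most $r$, satisfies
$$
|T(v)|=\delta,\qquad |\Delta-T|\le2c_1\delta\ \text{ on }J(s). \tag{S3}
$$
Put $\omega(d)=\sup_{J(d)}|g-g(v)|$.

**Case 1: $\omega(s)\le K\delta$.** Let $\delta'=\sup_{|u-v|\le s}|T(u)|\ge\delta$. On $J(s)$, both $g$ and $\tilde g$ take values in the interval with centre $g(v)$ and radius $(K+2)\delta'$. Let $H$ denote truncation to this interval.

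By equivalence of norms on polynomials, $\phi(u)=s^{-1}\chi\{(u-v)/s\}T(u)/\delta'$ is a linear combination of the elements of $\Phi(v,s)$ with bounded coefficients. Also $\int_0^1\phi T\ge c\delta'$, where $c$ depends only on $r$. The difference $H(y)-H(\tilde y)$ is the integral of $1(y>t)-1(\tilde y>t)$ over $t$ in the truncation interval. Since $H$ is a contraction,
$$
C(K+2)\delta'Z(v,s)\ge\int_0^1\phi\{H(y)-H(\tilde y)\}\ge\int_0^1\phi\Delta-\int_0^1|\phi|e\ge c\delta'-4c_1\delta-2\eta\delta.
$$
For small $c_1$ and $\eta$, this gives $Z(v,s)\ge c/(K+2)$. As $\delta\le Cs^\alpha$, (S2) holds with $\ell=s$.

**Case 2: $\omega(s)>K\delta$.** Here $r\ge1$, since otherwise $\omega(s)\le Ls^\alpha<\delta$.

*Step* 1: *a window on which $g$ is comparable to a polynomial.* We use a scale adapted to the derivatives of $g$, in the manner of Fefferman & Phong (1978). Let
$$
\lambda=\max_{1\le j\le r}\{|g^{(j)}(v)|/L\}^{1/(\alpha-j)}\le1,
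$$
and let $p$ attain the maximum. Taylor's theorem gives
$$
K\delta<\omega(s)\le(r+1)c_1\delta\max(1,\lambda/s)^\alpha,
$$
so $\lambda/s$ can be made as large as we wish by taking $K$ large.

Choose $c_2>0$ with $rc_2+c_2^{\alpha-r}\le1/3$, and let $\ell$ be the largest element of $\mathcal D$ not exceeding $c_2\lambda$. For large $K$ we have $\ell\ge2s\ge\ell_0$. Taylor's theorem also gives
$$
|g^{(p)}-g^{(p)}(v)|\le|g^{(p)}(v)|/3,\qquad |g'|\le C\ell^{\alpha-1}\qquad\text{on }J(\ell). \tag{S4}
$$
Thus Lemma S1(a) applies on $J(\ell)$ to $g-t$ for every $t$, to $g'$, and to every $g[\cdot,w]$ with $w\in J(\ell)$.

By Lemma S1(b), each $J(d')$ with $d'\le\ell$ contains an interval of length at least $cd'$ on which $g'$ has constant sign and $|g'|\ge c\sup_{J(d')}|g'|$. Consequently, for every $t$,
$$
\sup_{J(d')}|g-t|\ge cd'\sup_{J(d')}|g'|. \tag{S5}
$$

*Step* 2: *an interval on which $g$ is monotone.* Put $\Gamma=K\delta$, and choose $d\le s$ with $\omega(d)=\Gamma$. The mean value theorem and (S5) show that $\Gamma/d\le\sup_{J(d)}|g'|\le C\Gamma/d$.

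Apply Lemma S1(b) on $J(d)$ to $T$ and the polynomial comparable to $g'$. By (S3), if $c_1$ is small enough in terms of $r$, we obtain an interval $B\subset J(d)$ of length at least $cd$ on which
$$
c\Gamma/d\le|g'|\le C\Gamma/d,\qquad|\Delta|\ge c\delta.
$$
Both $g'$ and $\Delta$ have constant sign on $B$. Let $B'$ be the middle third of $B$, and $B''$ the middle third of $B'$. The interval $g(B')$ has length between $c\Gamma$ and $2\Gamma$.

*Step* 3: *the test function.* For $t\in g(B')$, take $w\in B'$ with $g(w)=t$, and write $g[\cdot,w]=\theta Q$ on $J(\ell)$ as in Lemma S1(a). Set
$$
\phi(u)=\pm\chi\{(u-v)/\ell\}Q(u),
$$
with the sign chosen so that $\phi\Delta>0$ on $B$. By (S4), $\phi$ is a linear combination of the elements of $\Phi(v,\ell)$ with coefficients bounded by $C\ell^\alpha$. On $B$ the cut-off equals one, and $c\Gamma/d\le|\phi|\le C\Gamma/d$. On all of $J(\ell)$ we have $|\phi(u)|\le|g(u)-t|/|u-w|$. In particular, $\phi$ vanishes at every other crossing of the level $t$ in this window.

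Write $I_t(a,a')=|1(a>t)-1(a'>t)|$ and $z=e+|\Delta|$. Both $y$ and $\tilde y$ are within $z$ of $g$, so $I_t(y,\tilde y)\le1(|g-t|\le z)$. Moreover, $1(g>t)-1(\tilde g>t)$ is either zero or has the sign of $\Delta$. Splitting the integral of $\phi\{1(y>t)-1(\tilde y>t)\}$ between $B$ and its complement gives
$$
C\ell^\alpha Z(v,\ell)\ge T_1(t)-T_2(t)-T_3(t), \tag{S6}
$$
where
$$
T_1(t)=\frac{c\Gamma}d\int_BI_t(g,\tilde g),\qquad T_2(t)=\frac{C\Gamma}d\int_B\{I_t(y,g)+I_t(\tilde y,\tilde g)\},
$$
$$
T_3(t)=\int_{J(\ell)\setminus B}\frac{|g(u)-t|}{|u-w|}\,1\{|g(u)-t|\le z(u)\}\,du.
$$

*Step* 4: *the terms on $B$.* If $u\in B''$, then $g(u)$ is at distance at least $c\Gamma$ from the ends of $g(B')$. Hence
$$
\int_{g(B')}I_t\{g(u),\tilde g(u)\}\,dt\ge\min\{|\Delta(u)|,c\Gamma\}\ge c\delta.
$$
The average of $T_1$ over $t\in g(B')$ is therefore at least $c_3\delta$, where $c_3>0$ does not depend on $K$ or $\eta$. Since $\int I_t(a,a')\,dt=|a-a'|$, the average of $T_2$ is at most $Cd^{-1}\int_Be\le C\eta\delta$.

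*Step* 5: *the remaining term.* Let $d_i=\min(2^id,\ell)$ for $i=0,1,\ldots$, stopping when $\ell$ is first reached. For $u\notin B$ we have $|u-w|\ge cd$, and so $|u-w|\ge c(d+|u-v|)$. With $\gamma=1/(8r)$, it follows that
$$
T_3(t)\le C\sum_i\frac1{d_i}\int_{J(d_i)}z^{1+\gamma}|g-t|^{-\gamma}.
$$
Apply Hölder's inequality with exponents $3/(2+2\gamma)$ and $3/(1-2\gamma)$. Since $3\gamma/(1-2\gamma)\le1/(2r)$, parts (a) and (c) of Lemma S1 bound the $i$th summand by
$$
C\{\mathcal Mz(v)\}^{1+\gamma}\Big(\sup_{J(d_i)}|g-t|\Big)^{-\gamma}.
$$
By (S1), $\mathcal Mz(v)\le(2C_0+1)\delta$. By (S5), the supremum is at least $c\Gamma d_i/d$. Summing the geometric series gives
$$
T_3(t)\le C\delta^{1+\gamma}\Gamma^{-\gamma}=CK^{-\gamma}\delta.
$$

Averaging (S6) over $t\in g(B')$ now yields $C\ell^\alpha Z(v,\ell)\ge(c_3-C\eta-CK^{-\gamma})\delta$. Taking $K$ large and then $\eta$ small proves (S2). ∎

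### S3. *Proof of Theorem 1*

Put $\alpha_1=\min(\alpha,1)$. Since $b>2$, we have $n^{-\alpha_1}\le n^{-2\alpha/b}+n^{-1}$.

*Step* 1: *the criterion at the true ordering.* Let $\tau^*(i)$ be the rank of $\xi_i$, and put
$$
R=\|Y^{\tau^*}-f\|^2+\mathrm{pen}(\tau^*).
$$
Let $W$ be the Kolmogorov distance between the empirical distribution of the $\xi_i$ and the uniform distribution. Then $|u-\xi_i|\le W$ for $u\in I_i^{\tau^*}$, and $E(W^2)\le C/n$ by the Dvoretzky–Kiefer–Wolfowitz inequality. Hence
$$
E\|Y^{\tau^*}-f\|^2\le2e_n+Cn^{-\alpha_1}.
$$
For $\phi\in\Phi(v,\ell)$, we also have
$$
\sum_i\Big|\int_{I_i^{\tau^*}}\phi-\frac{\phi(\xi_i)}n\Big|\le\int_0^1\int_{-W}^W|\phi'(u+z)|\,dz\,du\le\frac{CW}\ell.
$$

Given $(\xi,A)$, the variables $\phi^\sharp(x_i)-\phi(\xi_i)$ are independent with mean zero. Their sums over the sets $\{i:Y_{ij}>t\}$ are partial sums once the nodes are sorted by decreasing $Y_{ij}$. Doob's inequality and (2) therefore give
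$$
E\sup_t\Big|\frac1n\sum_i\{\phi^\sharp(x_i)-\phi(\xi_i)\}1(Y_{ij}>t)\Big|^2\le\frac4nE\{\phi^\sharp(x_1)^2\}\le\frac C{n\ell^b}.
$$
Thus $E\{D_j(\tau^*;v,\ell)^2\}\le C/(n\ell^b)$. Summing $n^{-1}\ell^{2\alpha-b}$ over the dyadic scales $\ell\ge n^{-1/b}$ shows that
$$
E(R)\le C(e_n+n^{-2\alpha/b}+n^{-1}\log n). \tag{S7}
$$

*Step* 2: *comparison of the two orderings.* By (3),
$$
\|Y^{\hat\tau}-\hat f\|^2+\mathrm{pen}(\hat\tau)\le R.
$$
Let $\pi$ be the measure-preserving bijection of $(0,1]$ that translates each $I_i^{\tau^*}$ onto $I_i^{\hat\tau}$. Define
$$
f_{01}(u,w)=\hat f(u,\pi w),\qquad f_{10}(u,w)=\hat f(\pi u,w),\qquad f_{11}(u,w)=\hat f(\pi u,\pi w).
$$
Since $Y^{\hat\tau}(\pi u,\pi w)=Y^{\tau^*}(u,w)$, we have $\|f-f_{11}\|\le2R^{1/2}$.

For $w\in I_j^{\tau^*}$, apply Proposition 1 with $\ell_0=n^{-1/b}$ and
$$
g=f(\cdot,w),\quad y=Y^{\tau^*}(\cdot,w),\quad\tilde g=\hat f(\cdot,\pi w),\quad\tilde y=Y^{\hat\tau}(\cdot,\pi w).
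$$
The functions $y$ and $\tilde y$ are two arrangements of the same column $j$ of $Y$. Therefore $Z(v,\ell)\le D_j(\tau^*;v,\ell)+D_j(\hat\tau;v,\ell)$. Integrating over $w$ gives
$$
\|f-f_{01}\|^2\le C(R+n^{-2\alpha/b}).
$$

By symmetry of $f$ and $\hat f$, $\|f-f_{10}\|=\|f-f_{01}\|$. A change of variable in the second argument gives $\|f_{10}-\hat f\|=\|f_{11}-f_{01}\|$. Hence
$$
\|f-\hat f\|\le\|f-f_{10}\|+\|f_{11}-f_{01}\|\le2\|f-f_{01}\|+\|f-f_{11}\|.
$$
Also $\|Y^{\hat\tau}-f\|\le R^{1/2}+\|\hat f-f\|$. Together with (S7), these bounds prove the first assertion.

*Step* 3: *the least-squares pilot.* We use Proposition 2.3 of Klopp et al. (2017). It states that if the edges are independent with mean matrix $\Theta$, and $\max_{i,j}\Theta_{ij}\le\vartheta\le1$, then the restricted least-squares estimator with $k$ classes satisfies
$$
n^{-2}E\|\hat\Theta^\vartheta-\Theta\|_F^2\le C\Big\{n^{-2}\|\Theta_*-\Theta\|_F^2+\vartheta\Big(\frac{\log k}n+\frac{k^2}{n^2}\Big)\Big\}.
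$$
Here $\|\cdot\|_F$ is the Frobenius norm, and $\Theta_*$ is the best $k$-class block approximation to $\Theta$.

We apply this conditionally on $\xi$, with $k=\lceil n^{1/2}\rceil$. Grouping the positions into intervals of length $1/k$, and splitting classes if some intervals are empty, bounds the approximation term by $C\rho_n^2n^{-\alpha_1}$.

Edges without a common node are independent, so
$$
\mathrm{var}(\hat\rho_n/\rho_n)\le C\{n^{-1}+(n^2\rho_n)^{-1}\}\le C/n.
$$
The event $\rho_n/2\le\hat\rho_n\le2\rho_n$ therefore fails with probability at most $C/n$. On this event, $\hat\vartheta$ is one of at most four deterministic values in $[L\rho_n,8L\rho_n]$, and for $i\ne j$,
$$
|Y_{ij}-f(\xi_i,\xi_j)|\le2|\hat\Theta^{\hat\vartheta}_{ij}-\Theta_{ij}|/\rho_n+2L|\hat\rho_n/\rho_n-1|.
$$
Sum the risk bounds over these values of $\vartheta$. The complementary event and the diagonal contribute at most $C/n$. Thus $e_n\le C\{n^{-\alpha_1}+\log n/(n\rho_n)\}$, which proves (4). ∎

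### S4. *Proof of Theorem 2*

For a function or finite signed measure $w$, put $\|w\|_{-\beta}^2=\int|w^{\rm ft}(t)|^2(1+t^2)^{-\beta}\,dt$.

**Lemma S2.** *Under Assumption 2, if $w$ is supported in $[1/4,3/4]$, then $\int(q*w)^2/\underline q\le C\|w\|^2_{-\beta}$.*

*Proof.* On $[-1,2]$ the function $\underline q$ is bounded away from zero, and Plancherel's identity gives the bound. For $x\notin[-1,2]$, write $q*w(x)=\int\zeta(u)q(x-u)\,w(du)$, where $\zeta$ is smooth, supported in $[0,1]$, and equal to one on $[1/4,3/4]$. The integrand has Sobolev norm of order $m\ge\beta$ at most $C\bar q(x)$. Hence $|q*w(x)|\le C\bar q(x)\|w\|_{-\beta}$, and the tail condition completes the proof. ∎

Our perturbations use the Prouhet–Thue–Morse signs $\nu_l\in\{-1,1\}$ (e.g., Allouche & Shallit, 1999), defined by
$$
\sum_{l=0}^{2^m-1}\nu_lz^l=\prod_{i=0}^{m-1}(1-z^{2^i}). \tag{S8}
$$
Divide $[1/4,3/4)$ into $k$ equal intervals $U_j$, with left endpoints $u_j$. Divide each $U_j$ into $2^m$ cells of length $\ell=2^{-m-1}/k$. Fix a nonzero smooth function $\kappa$, compactly supported in $(0,1)$, with $0\le\kappa\le1$. Put
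$$
\kappa_j(u)=\sum_l\nu_l\,\kappa\{(u-u_j)/\ell-l\},\qquad g_\theta=\sum_{j=1}^k\theta_j\kappa_j\quad(\theta\in\mathbb R^k).
$$
The function $\kappa_j$ is supported in $U_j$ and satisfies $\|\kappa_j\|^2=\|\kappa\|^2/(2k)$. By (S8), its moments of orders $0,\ldots,m-1$ vanish.

**Part 1: the bound $n^{-2\alpha/b}$.** For $\theta\in\{-1,1\}^k$, let
$$
f_\theta(u,v)=1+a\{g_\theta(u)+g_\theta(v)\},\qquad a=ck^{-\alpha},
$$
with $c$ small enough that $f_\theta\in\mathcal F$.

If $\xi_i=u_j+(l+o)\ell$ with $0\le l<2^m$ and $o\in[0,1)$, put $V_i=(\theta_j\nu_l,o)$. If $\xi_i\notin[1/4,3/4)$, let $V_i$ be a dummy symbol. Then $g_\theta(\xi_i)$ is a function of $V_i$ that does not depend on $\theta$. The edge probabilities are thus determined by the $V_i$, and it suffices to prove the bound when the independent pairs $(x_i,V_i)$ are observed.

On the dummy symbol, the law of such a pair does not depend on $\theta$. At $V_i=(\varsigma,o)$, its density is
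$$
\ell\sum_{(j,l):\ \theta_j\nu_l=\varsigma}q\{x-u_j-(l+o)\ell\}\ \ge\ \underline q(x)/4,
$$
because exactly half of the signs $\nu_l$ are positive. Changing the sign of $\theta_j$ changes this density by $\pm\ell\,q*w$, where $w$ has mass $\nu_l$ at $u_j+(l+o)\ell$. By (S8), $|w^{\rm ft}(t)|\le C\min(1,|\ell t|)^m$. Since $1/2<\beta\le m$,
$$
\|w\|^2_{-\beta}\le C\int\min(1,|\ell t|)^{2m}|t|^{-2\beta}\,dt\le C\ell^{2\beta-1}.
$$

By Lemma S2, the $\chi^2$ divergence between the laws of one pair under neighbouring values of $\theta$ is at most $Ck^{-b}$. Take $k=\lceil C'n^{1/b}\rceil$ with $C'$ large. The corresponding laws of the whole sample are then within $1/2$ in total variation. Each coordinate in which $\theta$ and $\theta'$ differ contributes $8a^2\|\kappa_j\|^2$ to $\|f_\theta-f_{\theta'}\|^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal R_n\ge ca^2\ge cn^{-2\alpha/b}$.

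**Part 2: the second term of $\psi_n$.** We adapt the conditional second-moment method for block models (Banks et al., 2016) to allow for covariates. Let $\varepsilon_n$ denote the minimum in the definition of $\psi_n$. For a small constant $c_*$, take
$$
k=\lceil(n^2\rho_n)^{1/(2\alpha+2b)}\rceil,\qquad a^2=c_*\varepsilon_n.
$$
In this part, $C$ does not depend on $c_*$. We have $n^{1/(2\alpha+2b)}\le k\le n^{1/2}+1$ and
$$
a^2\le Cc_*k^{-2\alpha},\qquad n^2\rho_na^2k^{-2b}\le c_*,\qquad n\rho_na^2\le Cc_*\log k. \tag{S9}
$$

*Step* 1: *the alternatives.* For a symmetric $k\times k$ matrix $S$ with entries $\pm1$, put
$$
h_S(u,v)=\sum_{j,j'}S_{jj'}\kappa_j(u)\kappa_{j'}(v),\qquad f_S=1+ah_S.
$$
Then $|h_S|\le1$, and $f_S\in\mathcal F$ if $c_*$ is small.

At least half of these matrices have operator norm at most $Ck^{1/2}$ (Vershynin, 2018, Corollary 4.4.8). There are $M=k(k+1)/2$ free entries. By Hoeffding's inequality, a Hamming ball of radius $M/4$ contains at most a fraction $e^{-k^2/16}$ of the matrices. Greedy selection therefore gives a set $\mathcal S$ of at least $e^{k^2/16}/2$ matrices, each of operator norm at most $Ck^{1/2}$, such that $\|f_S-f_{S'}\|\ge2c_4a$ for distinct $S,S'\in\mathcal S$, where $c_4>0$ is a constant.

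*Step* 2: *the second moment.* Let $P_S$ and $P_0$ denote the laws under $f_S$ and under $f\equiv1$. Let $\Omega$ be the event that each $U_j$ contains at most $n/k$ positions. Chernoff's inequality gives $\mathrm{pr}(\Omega^c)\le ke^{-n/(6k)}\to0$.

For any event $\mathcal E$ determined by $(A,x)$, we have $P_S(\mathcal E\cap\Omega)=E_0(\Lambda_S1_{\mathcal E})$, where
$$
\Lambda_S=E_0\Big[1_\Omega\prod_{i<i'}\Big\{1+ah_S(\xi_i,\xi_{i'})\frac{A_{ii'}-\rho_n}{1-\rho_n}\Big\}\ \Big|\ A,x\Big].
$$
Let $\xi'$ be a conditionally independent copy of $\xi$ given $x$. Integrating over $A$, and dropping the restriction on $\xi'$, gives
$$
E_0(\Lambda_S^2)\le E\Big[1_\Omega\exp\Big\{\frac{\rho_na^2}{1-\rho_n}\sum_{i<i'}h_S(\xi_i,\xi_{i'})h_S(\xi'_i,\xi'_{i'})\Big\}\Big].
$$

Define the matrix $N$ by $N_{jj'}=\sum_i\kappa_j(\xi_i)\kappa_{j'}(\xi_i')$, and write $E(N)=nG$. Twice the sum in the exponent is at most
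$$
\mathrm{tr}(N^{\rm T}SNS)+n\le Ck\|N\|_F^2+n.
$$
On $\Omega$, $|N_{jj'}-nG_{jj'}|$ equals $W_{jj'}=\min(|N_{jj'}-nG_{jj'}|,2n/k)$. Since $1-\rho_n\ge1-1/L$, we obtain, with $\lambda=C\rho_na^2k$,
$$
E_0(\Lambda_S^2)\le\exp\big(Cn\rho_na^2+\lambda n^2\|G\|_F^2\big)\,E\prod_{j,j'}\exp(\lambda W_{jj'}^2). \tag{S10}
$$

*Step* 3: *the mean of $N$.* Let $p_x\ge\underline q$ be the density of $x_i$. The triple $(x_i,\xi_i,\xi_i')$ has density $q(x-u)q(x-u')/p_x(x)$. Thus $G$ is symmetric and positive semidefinite, and Lemma S2 gives
$$
\theta^{\rm T}G\theta=\int(q*g_\theta)^2/p_x\le C\|g_\theta\|^2_{-\beta}.
$$
Because of its vanishing moments, $\kappa_j$ is the $m$th derivative of a function supported in $U_j$ with squared norm at most $Ck^{-2m-1}$. For a unit vector $\theta$, it follows that $\|g_\theta\|^2\le Ck^{-1}$ and $\|g_\theta\|_{-m}^2\le Ck^{-2m-1}$. Hölder's inequality then gives $\|g_\theta\|_{-\beta}^2\le Ck^{-b}$. Hence $\|G\|_F^2\le Ck^{1-2b}$, and by (S9),
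$$
\lambda n^2\|G\|_F^2\le Cc_*k^2.
$$

*Step* 4: *the fluctuations of $N$.* Replace the number $n$ of pairs $(\xi_i,\xi_i')$ by a Poisson variable with mean $n$. This variable equals $n$ with probability at least $(en^{1/2})^{-1}$, so the expectation in (S10) is at most $en^{1/2}$ times its Poissonized version.

After Poissonization, the $N_{jj'}$ are independent compound Poisson variables, with means $nG_{jj'}$ and jumps bounded by one. The density of $(\xi_i,\xi_i')$ is bounded on $[1/4,3/4]^2$, by the Cauchy–Schwarz inequality and Lemma S2 applied to point masses. Each intensity is therefore at most $\mu=C_2n/k^2$, for a constant $C_2\ge2$.

For $0\le z\le2n/k$ we have $z/\mu\le k$. Bennett's inequality and concavity of the logarithm give
$$
\mathrm{pr}(W_{jj'}\ge z)\le2\exp\{-\tfrac12z\log(1+z/\mu)\}\le2e^{-\lambda_0z^2},\qquad\lambda_0=\frac{k\log k}{2C_2n}.
$$
For larger $z$ the probability is zero. Integration yields $E\exp(\lambda_0W_{jj'}^2/2)\le3$. By (S9), $\lambda/\lambda_0\le Cc_*$, which is at most $1/2$ for small $c_*$. Jensen's inequality then gives $E\exp(\lambda W_{jj'}^2)\le3^{2\lambda/\lambda_0}$.

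Substituting these bounds in (S10), we find that for small $c_*$ and large $n$,
$$
\log E_0(\Lambda_S^2)\le Cc_*k^2+C\log n\le k^2/32\qquad(S\in\mathcal S).
$$

*Step* 5: *conclusion.* For any estimator $\tilde f$, the events $\mathcal E_S=\{\|\tilde f-f_S\|<c_4a\}$ $(S\in\mathcal S)$ are disjoint. One of them therefore has $P_0(\mathcal E_S)\le2e^{-k^2/16}$. For this $S$,
$$
P_S(\mathcal E_S)\le\mathrm{pr}(\Omega^c)+\{E_0(\Lambda_S^2)P_0(\mathcal E_S)\}^{1/2}\le1/2
$$
when $n$ is large. Thus $\mathcal R_n\ge c_4^2c_*\varepsilon_n/2$. Together with Part 1, this proves $\mathcal R_n\ge c\psi_n$.

**Part 3: the bound $1/n$.** For small $\vartheta\ge0$, let $\gamma_\vartheta(u)=u-1/2+\vartheta\kappa'(u)$, and let $H_\vartheta$ be its inverse on $[-1/2,1/2]$. For a small constant $c$, the graphons $1+c\{\gamma_\vartheta(u)+\gamma_\vartheta(v)\}$ belong to $\mathcal F$.

As in Part 1, we may reveal the pairs $\{\gamma_\vartheta(\xi_i),x_i\}$, which have density $H_\vartheta'(y)q\{x-H_\vartheta(y)\}$. Both $H_\vartheta-H_0$ and $H_\vartheta'-1$ are uniformly $O(\vartheta)$. The condition on $q^{1/2}$ then bounds the squared Hellinger distance from the case $\vartheta=0$ by $C\vartheta^2$. The squared $L^2$ distance between the two graphons is of order $\vartheta^2$. Le Cam's two-point method, with $\vartheta$ a small multiple of $n^{-1/2}$, gives $\mathcal R_n\ge c/n$. ∎

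### S5. *Proofs of Proposition 2 and Corollary 1*

*Proof of Proposition* 2. Each $\mathcal K_u$ is supported in $[0,1]$. By (2) and Taylor's theorem, uniformly in $(u,v)$,
$$
E\{\check f(u,v)\}=\iint f(z,z')\mathcal K_u(z)\mathcal K_v(z')\,dz\,dz'=f(u,v)+O(\ell^\alpha).
$$
Also $E\{\mathcal K_u^\sharp(x_i)^2\}\le C\ell^{-b}$.

Consider two summands in the numerator of $\check f$. If they have no node in common, they are independent. If they have both nodes in common, their covariance is at most $C\rho_n\ell^{-2b}$. If they share only node $i$, they are independent given $(\xi_i,x_i)$, with conditional means bounded by $C\rho_n\{|\mathcal K_u^\sharp(x_i)|+|\mathcal K_v^\sharp(x_i)|\}$. Their covariance is then at most $C\rho_n^2\ell^{-b}$.

There are $O(n^2)$ pairs of the second kind and $O(n^3)$ of the third. Hence
$$
\mathrm{MISE}(\check f)\le C\{\ell^{2\alpha}+(n\ell^b)^{-1}+(n^2\rho_n\ell^{2b})^{-1}\},
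$$
and the choice of $\ell$ gives the result. ∎

*Proof of Corollary* 1. The lower bound is Theorem 2. The first condition in (5) is equivalent to $\log n/(n\rho_n)\le(n^2\rho_n)^{-\alpha/(\alpha+b)}$, in which case (4) is at most $C\psi_n$. The second is equivalent to $n^{-2\alpha/(2\alpha+b)}\le(n^2\rho_n)^{-\alpha/(\alpha+b)}$, in which case the smaller of (4) and the bound in Proposition 2 is at most $C\psi_n$.

If $2\alpha<b$, then $\alpha/b<1/2<b/(2\alpha+b)$, so for large $n$ every $\rho_n$ satisfies one of the two conditions. If $\alpha<b$, dense networks satisfy the first condition for large $n$. ∎
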